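# Exponentially Many Saddle Points in the Benign Landscape of Matrix Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract**

We count the saddle points of factorized matrix sensing for an $n\times n$ positive semidefinite matrix, with fixed rank $r$ and $d=\alpha nr$ noiseless Gaussian measurements. For large $\alpha$, this objective is known to have no spurious local minima, and its expectation generically has $2^r$ stationary points up to rotation. We prove that, with high probability, the objective itself has $\exp\{(1+o(1))\,nr\,\Sigma(\alpha)\}$ strict saddle points up to rotation. The function $\Sigma$ is explicit, positive, and independent of the rank and of the target matrix. For large $\alpha$, the exponent is asymptotic to $n^2r^2/(2d)$. We also locate the saddle points. Almost all of them have full rank, lie near the origin, and have negative curvature in about $9\%$ of the directions.

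## 1 Introduction

We consider recovering a nonzero positive semidefinite (PSD) matrix $M\in\mathbb R^{n\times n}$ of rank at most $r$ from measurements $y_i=\langle A_i,M\rangle$, where $A_1,\dots,A_d$ have i.i.d. $N(0,1)$ entries. The factorized approach solves

$$\min_{X\in\mathbb R^{n\times r}}F(X),\qquad F(X)=\frac1{4d}\sum_{i=1}^d\langle A_i,XX^\top-M\rangle^2.\tag{1}$$

The objective is invariant under $X\mapsto XO$ for orthogonal $O$, so its stationary points come in orbits.

Li et al. (2016) use this symmetry to list the stationary orbits of $\mathbb EF(X)=\frac14\|XX^\top-M\|_F^2$. There are $2^r$ of them when $M$ has $r$ distinct positive eigenvalues. They divide the parameter space into regions of negative curvature, restricted convexity, and large gradient, and carry these regions over to $F$. For $d\ge Cnr$, every stationary point of $F$ is a global minimum or a strict saddle (Bhojanapalli et al., 2016; Ge et al., 2017; Li, Zhu and Tang, 2016).

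These results leave open what sampling does to the list of saddle points. After their Theorem 5, and again in their Appendix D, Li et al. (2016) assert that the origin is the only one that remains. The correspondence between population and empirical stationary points of Mei et al. (2018) does not apply, because the population saddles are degenerate even after the symmetry is removed. Li, Tang and Wakin (2019) see extra saddle points in a small experiment, and Trager et al. (2019) show by examples that perturbing the Frobenius metric changes the number of stationary points. We know of no earlier determination of the number for (1).

Stationary points of other empirical risks have been counted in expectation by the Kac–Rice formula (Maillard et al., 2020; Asgari et al., 2025; Montanari and Saeed, 2026; Maillard et al., 2026). Kent-Dobias (2026) treats nonlinear least squares by methods of physics. However, an expected count can be exponentially large while the count is typically zero (Auffinger and Ben Arous, 2013), and Maillard et al. (2026) leave this issue open for their models. The closest high-probability results are those of Subag (2017) and Subag and Zeitouni (2021) for pure spherical spin glasses, which are isotropic Gaussian fields. The objective (1) is neither isotropic nor Gaussian.

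We answer two questions: (I) How many saddle points does (1) typically have? (II) Where are they? The number is exponential in $n$ for every sufficiently large fixed sampling ratio, and we determine the exponent exactly. Almost all of these points lie near the origin.

Section 2 sets up the count, Section 3 states the results, and Section 4 discusses them. The proofs are in the Appendix.

**Notation.** We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $P_T$ for the orthogonal projection onto $T$. Let $\alpha=d/(nr)$ and $\varepsilon=n/d$. The map $\mathcal A(Y)=(\langle A_i,Y\rangle)_{i\le d}$ is a standard Gaussian linear map on the space $\mathbb S^n$ of symmetric matrices. We fix $U\in\mathbb R^{n\times r}$ with orthonormal columns whose span contains the range of $M$. The $\chi^2_d$ density is $f_d$. Constants $c,C>0$ do not depend on $n$ or $d$. "With high probability" means with probability tending to one as $n\to\infty$.

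## 2 A Counting Principle for Stationary Orbits

### 2.1 Removing the Symmetry

Let $f(Y)=\frac12|\mathcal A(Y-M)|^2$, and let $\mathcal M_k$ be the manifold of PSD matrices of rank $k$. The orbit of $X$ is determined by $Y=XX^\top$. It is stationary exactly when $\nabla f(Y)Y=0$, that is, when $Y$ is a critical point of $f$ on the manifold $\mathcal M_k$ containing it. Let $N$ be the number of stationary orbits.

Write $Y=Q\Lambda Q^\top$ with $Q^\top Q=I_k$, let $(Q,Q_\perp)$ be orthogonal, and put $p=n-k$. The tangent space $T$ has dimension $m=pk+k(k+1)/2$ and consists of

$$\xi=QE_1Q^\top+(Q_\perp E_2Q^\top+QE_2^\top Q_\perp^\top)/\sqrt2,\qquad E_1\in\mathbb S^k,\ E_2\in\mathbb R^{p\times k}.$$

In the chart $\xi\mapsto Y+\xi+\frac12Q_\perp E_2(\Lambda+E_1)^{-1}E_2^\top Q_\perp^\top$, the gradient and Hessian at $Y$ are

$$\zeta=P_T\mathcal A^*g,\qquad H[\xi,\xi]=|\mathcal A\xi|^2+\langle Q_\perp^\top(\mathcal A^*g)Q_\perp,\ E_2\Lambda^{-1}E_2^\top\rangle,\tag{2}$$

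where $g=\mathcal A(Y-M)$. The volume element is

$$dY=2^{pk/2}(\det\Lambda)^p\,d\Lambda\,dQ,\qquad \textstyle\int dQ=n^{O(1)}(2\pi e/n)^{nk/2},\tag{3}$$

where $d\Lambda$ is Lebesgue measure on $\mathbb S^k$ and $dQ$ is the volume on the Grassmannian.

For a large constant $C_0$, define the restricted isometry event

$$\mathcal E=\Big\{\big||\mathcal AE|-\sqrt d\,|E|\big|\le C_0\sqrt n\,|E|\ \text{ for all }E\in\mathbb S^n\text{ of rank at most }4r\Big\}.$$

It has probability at least $1-2e^{-n}$ (Gordon, 1988). For large $\alpha$, it gives a restricted isometry constant of order $4r$ below $1/5$. Every stationary point with $XX^\top\ne M$ is then a strict saddle (Li, Zhu and Tang, 2016, Corollary 2).

### 2.2 Weighted Counts

We use the Kac–Rice formula (see Azaïs and Wschebor, 2009) in the following form. It results from applying Sard's theorem and the coarea formula to the two projections of the zero set.

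**Lemma 1.** Let $\zeta(A,\cdot)$ be a vector field on a Riemannian manifold, jointly smooth in $Y$ and a nondegenerate Gaussian vector $A$. Let $\mathcal O$ be an open set of pairs $(A,Y)$ on which $A\mapsto\zeta(A,Y)$ is a submersion. Almost surely, the derivative $H$ of $\zeta$ is invertible at all zeros in $\mathcal O$. For every Borel $\phi\ge0$ vanishing off $\mathcal O$,

$$\mathbb E\sum_{Y:\,\zeta(A,Y)=0}\frac{\phi(A,Y)}{|\det H|}=\int\mathbb E\big[\phi(A,Y)\,\delta_0(\zeta(A,Y))\big]\,dY.$$

The integrand is the density of $\zeta$ at $0$ times the conditional expectation of $\phi$, both defined by the coarea formula.

The lemma also applies to pairs of points. Taking $\phi=|\det H|$ gives our upper bound. For the lower bound we let $\phi$ be an indicator, so that the two-point integral contains no Hessian determinants.

## 3 The Saddle Points of Matrix Sensing

For $\alpha\ge4/3$, let $q\in[1/3,1)$ be the unique solution of the first equation below, and define $\Sigma$ by the second:

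$$\alpha=\frac{(1+q)(1+3q^2)}{(1-q)(1+3q)},\qquad \Sigma(\alpha)=\frac12\log\frac1q-\frac\alpha2\log\frac{1+3q^2}{2q(1+q)}.\tag{4}$$

Then $\Sigma(\alpha)=\frac1{2\alpha}+O(\alpha^{-2})$. Our first theorem answers question (I). It is proved in Appendices A and B.

**Theorem 1.** Fix $r\ge1$. Suppose that the ratio of the largest to the smallest nonzero eigenvalue of $M$ is at most a fixed power of $n$. There is $\alpha_0=\alpha_0(r)$ such that, if $\alpha_0\le\alpha\le n^{1/1000}$, then with high probability

$$\big|\log N-nr\,\Sigma(\alpha)\big|\le n^{0.996},$$

and $N-1$ of the stationary orbits consist of strict saddle points.

The error is negligible compared with $nr\Sigma(\alpha)$ throughout this range. In particular, if $\alpha\to\infty$ within it, then

$$N=\exp\Big\{(1+o(1))\frac{n^2r^2}{2d}\Big\}.$$

The range includes the sample sizes $d\asymp n\log n$ and $d\asymp n$ of Theorems 5 and 6 of Li et al. (2016). Our second theorem answers question (II). It is proved in Appendix C.

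**Theorem 2.** For every $\gamma>0$ there are $\alpha_1,c>0$ such that the following holds in the setting of Theorem 1 when $\alpha\ge\alpha_1$. With high probability, all but a fraction $e^{-cn^2/d}$ of the stationary orbits $XX^\top=Q\Lambda Q^\top$ have these properties.

(p1) $X$ has rank $r$, and the eigenvalues of $\Lambda$ lie in $(1\pm\gamma)|M|\sqrt{n/d}$.

(p2) $\|U^\top Q\|\le\gamma$.

(p3) $\nabla^2F(X)$ has $\big(\frac14-\frac1{2\pi}\pm\gamma\big)nr$ negative eigenvalues.

## 4 Discussion

### 4.1 Degeneracy Beyond Symmetry

Li et al. (2016) observe that the tangent space of a stationary orbit lies in the null space of the Hessian. At the origin the orbit is a single point, yet the population Hessian $-I_r\otimes M$ has a null space of dimension at least $r(n-r)$. By Theorem 2, almost all saddle points lie close to these additional flat directions, at distance of order $|M|^{1/2}(n/d)^{1/4}$ from the origin. Their presence is compatible with a uniform negative curvature bound there, and hence with the guarantees for algorithms that escape saddle points.

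### 4.2 Methods and Limitations

The second moment approach to critical points follows Subag (2017). Here the matrix $\mathcal A^*y$ correlates even orthogonal points, so we condition on it, in the spirit of Robinson and Wormald (1994). Our determinant estimate combines the resolvent method of Marchenko and Pastur (1967) with regularization and concentration, as in Ben Arous et al. (2022).

We do not treat growing rank, non-Gaussian measurements, or small $\alpha$. The exponent $1/1000$ is not optimized. We expect the asymptotic $n^2r^2/(2d)$ to persist until $d$ is nearly $n^2$, but we have not proved this.

# A Proof of Theorem 1

Throughout, $\varepsilon$ is below a small constant and $\varepsilon\ge cn^{-0.001}$. Let $\sigma_{sc}$ be the semicircle law on $[-2,2]$. On the closed upper half-plane, define

$$\ell(z)=\tfrac12+\int\log(z-x)\,d\sigma_{sc}(x),\qquad G=\ell',\qquad\kappa(z)=zG(z).$$

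Then $z=G+1/G$, $|G|\le1$, $\kappa=1+G^2$, and $\ell=\kappa/2-\log G$. The function $\kappa$ is $\frac12$-Hölder, and $\kappa'(z)=O(|z|^{-3})$ at infinity.

For $t\in(0,\infty)^k$, call $w$ *admissible* if $\operatorname{Im}w\ge0$ and $|w-1+\varepsilon\sum_j\kappa(t_jw)|\le Cn^{-0.01}$. Put

$$L(t,w)=\operatorname{Re}\Big[\sum_j\ell(t_jw)+\frac{w-1-\log w}{\varepsilon}\Big].$$

We first estimate the determinant. Let $p=n-O(1)$, and let $J$ be a $p\times p$ GOE matrix with off-diagonal variance $1/n$. Let $W$ be an independent $pk\times pk$ Wishart matrix with $d$ degrees of freedom and mean $I$. With $S=\operatorname{diag}(t_j/(1+t_j))$, also standing for $I_p\otimes S$, set

$$K=J\otimes(I-S)+S^{1/2}WS^{1/2}.$$

A *perturbation* of $K$ is a symmetric matrix $\hat K$ of size $pk+O(1)$ that differs from $K\oplus0$ by bounded rank. Its norm must be at most $n^C(1+|\mathcal G|)^2$, where $\mathcal G$ is a standard Gaussian vector of dimension at most $n^C$.

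**Lemma 2.** For each $t$ and $\eta\in[n^{-0.02},2n^{-0.02}]$ there is an admissible $w$ such that, for every perturbation $\hat K$,

$$\Phi=\log|\det(\hat K+i\eta)|+n\sum_j\log(1+t_j)+\frac{nk}2-nL(t,w)$$

satisfies $\mathbb P(|\Phi|>n^{0.99})\le e^{-\sqrt n}$ and $\mathbb Ee^{2\Phi}\le e^{2n^{0.99}}$.

Next, for $h\in(0,1]^k$ and $s>0$, define

$$\Psi=L(t,w)+\frac12\sum_j\log\frac{h_j}{2-h_j}-\frac1{2\varepsilon}\Big[\log\Big(1+\frac{\varepsilon s}2\sum_jh_jt_j^2\Big)+s-1-\log s\Big].$$

Its domain is given by $1\le k\le r$, $\sum_jh_jt_j^2\le C$, $|s-1|\le C\sqrt\varepsilon$, and $w$ admissible.

**Lemma 3.** $\mathbb E[N1_{\mathcal E}]\le2+\exp\{n\sup\Psi+O(n^{0.99})\}$.

**Lemma 4.** $\sup\Psi=r\Sigma(\alpha)+O(n^{-0.01})$. The value $r\Sigma(\alpha)$ is attained at a point with

$$k=r,\qquad h_j=1,\qquad t_j=t_*=\sqrt2+O(\varepsilon),\qquad s=s_*=\frac1{1+\tau_*},\qquad\tau_*=\frac{\varepsilon rs_*t_*^2}2.$$

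Moreover, let $\gamma>0$ be small and let $\varepsilon$ be small in terms of $\gamma$. Then $\Psi\le\frac\varepsilon2(r^2-c_\gamma)$ outside

$$\mathcal N_\gamma=\{k=r,\ |t_j-\sqrt2|\le\gamma,\ h_j\ge1-\gamma\text{ for all }j\}.$$

**Lemma 5.** With high probability, $\log N\ge nr\Sigma(\alpha)-O(n^{0.995})$.

Lemmas 3 and 4 and Markov's inequality give the upper bound in Theorem 1. Lemma 5, proved in Appendix B, gives the lower bound.

## A.1 Proof of Lemma 2

By interlacing, replacing $\hat K$ by $K$ changes $\Phi$ by $O(\log(n+\|K\|+\|\hat K\|))$. By Cauchy–Schwarz, it therefore suffices to treat $K$, with a smaller error and a bound on $\mathbb Ee^{4\Phi}$.

Let $\eta_0=n^{-0.02}$, and for now let $\eta\in[\eta_0,n^{0.1}]$. Write $S^{1/2}WS^{1/2}=\sum_{i\le d}x_ix_i^\top$ with i.i.d. Gaussian $x_i$, and put $x=x_1$. Define

$$R=(K+i\eta)^{-1},\qquad w=1-\mathbb E\,x^\top Rx,\qquad R_0=(J\otimes(I-S)+wS+i\eta)^{-1}.$$

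Then $\operatorname{Im}w\ge0$, $\|R_0\|\le1/\eta$, $|w|\le C/\eta_0$, and $|\partial_\eta w|\le C/\eta_0^2$. The Gaussian Poincaré inequality gives $\operatorname{Var}(x^\top Rx)\le C/(n\eta_0^4)$.

Let $R_-$ be the resolvent with $xx^\top$ removed, so that $Rx=(1-x^\top Rx)R_-x$. For any matrix $P$ that depends only on $J$ and has $\|P\|\le1$,

$$\mathbb E\operatorname{tr}(RS^{1/2}WS^{1/2}P)=d\,\mathbb E[(1-x^\top Rx)\,x^\top PR_-x]=w\,\mathbb E\operatorname{tr}(RSP)+O(\sqrt n\,\eta_0^{-3}).$$

We use this with $P=\eta R_0$, $\eta R_0S$ and $I$, together with $R-R_0=R(wS-S^{1/2}WS^{1/2})R_0$. It follows that

$$\mathbb E\operatorname{tr}R=\mathbb E\operatorname{tr}R_0+O(\sqrt n\,\eta_0^{-4}),\qquad d(1-w)=w\,\mathbb E\operatorname{tr}(R_0S)+O(\sqrt n\,\eta_0^{-5}).\tag{5}$$

The expected spectral distribution of $J$ is within Kolmogorov distance $O(n^{-1/4})$ of $\sigma_{sc}$ (Bai, 1993). With $z_j=t_jw+i\eta(1+t_j)$, integration by parts gives

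$$\mathbb E\operatorname{tr}(R_0S)=n\sum_jt_jG(z_j)+O(n^{3/4}/\eta_0),$$

$$\mathbb E\log|\det R_0^{-1}|=n\sum_j\big[\operatorname{Re}\ell(z_j)-\tfrac12-\log(1+t_j)\big]+O(n^{3/4}\log n).$$

Since $|t_jwG(z_j)|\le|\kappa(z_j)|\le2$, we have $|w-1|\le C\varepsilon$. By (5), the $\eta$-derivative of

$$\mathbb E\log|\det R^{-1}|-\mathbb E\log|\det R_0^{-1}|-d\operatorname{Re}(w-1-\log w)$$

is $O(\sqrt n\,\eta_0^{-7})$. This expression is $O(n^{0.9})$ at $\eta=n^{0.1}$, and hence on the whole interval.

Now let $\eta\le2\eta_0$. Replacing $z_j$ by $t_jw$ changes $\ell(z_j)$ by $O(\eta)$ and $t_jwG(z_j)$ by $O(\sqrt\eta)$, uniformly in $t_j$. Thus $w$ is admissible and $\mathbb E\Phi=O(n^{0.98})$.

On the convex set $\{\|W\|\le1/\eta\}$, $\Phi$ is a $C\eta^{-3/2}$-Lipschitz function of the underlying standard Gaussians. The complement has probability at most $e^{-cn^{1.02}}$. It is negligible because $\Phi\ge-Cn\log n$ and $\mathbb Ee^{8\Phi}\le e^{Cn}$. Gaussian concentration for a Lipschitz extension of $\Phi$ proves both claims. ∎

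## A.2 Proof of Lemma 3

Normalize $|M|=1$. For $Y\in\mathcal M_k\setminus\{M\}$ with $k\ge1$, put

$$D=Y-M,\qquad\nu=|P_{T^\perp}D|,\qquad\tau=|P_TD|^2/\nu^2,\qquad a=sd=|g|^2/\nu^2.$$

**Part 1: a priori bounds.** At a critical point, $\langle\mathcal AP_TD,\mathcal AD\rangle=0$. On $\mathcal E$ this forces $\nu>0$, $\tau\le C\varepsilon$, and $|s-1|\le C\sqrt\varepsilon$. If $\sigma$ is the smallest nonzero eigenvalue of $M$, then

$$\sigma\nu\le\sigma\operatorname{tr}(Q_\perp^\top MQ_\perp)\le|Q_\perp^\top M|^2\le(1+\tau)\nu^2.$$

Hence $\nu\ge n^{-C}$. Also $|Y|\le3$. We apply Lemma 1 on this range.

**Part 2: the integrand.** We have $|g|^2/|D|^2\sim\chi_d^2$. Given $g$, the vector $\zeta$ is Gaussian with mean $|g|^2P_TD/|D|^2$ and covariance $|g|^2(I-P_TD\otimes P_TD/|D|^2)$. The joint density of $(\zeta,a)$ at $(0,a)$ is therefore

$$f_d(a)\,(2\pi a\nu^2)^{-m/2}(1+\tau)^{-(d-1)/2}.$$

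Condition on $g$ and on $\zeta=0$. The block $P_{g^\perp}\mathcal AP_{D^\perp}$ is still standard Gaussian. Independently of it, $\mathcal A^*g$ equals $aP_{T^\perp}D$ plus $\nu\sqrt a$ times a standard Gaussian element of $T^\perp\cap D^\perp$. The matrix $P_{T^\perp}D$ has rank at most $r$.

Take $\Lambda=\operatorname{diag}(\lambda_j)$ and set

$$t_j=\frac{\lambda_j}{\nu}\sqrt{\frac2{\varepsilon s}}.\tag{6}$$

By (2), the matrix $\hat K=(I\oplus S)^{1/2}(H/d)(I\oplus S)^{1/2}$ is a perturbation of $K$. We now use (3), Lemma 2, and $|\det\hat K|\le|\det(\hat K+i\eta)|$. With respect to $d\Lambda\,da$ and the uniform probability measure on $Q$, the Kac–Rice integrand is at most

$$\exp\Big\{nL(t,w)-\frac d2\big[\log(1+\tau)+s-1-\log s\big]+O(n^{0.99})\Big\}.$$

**Part 3: integration over $Q$.** Let $\Upsilon=Q^\top(I-UU^\top)Q$, and let $h_j$ be the diagonal entries of $2\Upsilon(I+\Upsilon)^{-1}$. The density of $U^\top Q$ is $n^{O(1)}(\det\Upsilon)^{(n-r-k-1)/2}$. Concavity of $\log\frac h{2-h}$ on $(0,1]$ gives $\det\Upsilon\le\prod_j\frac{h_j}{2-h_j}$.

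Let $\Pi=QQ^\top$, and let $q_j$ be the columns of $Q$. For any vectors $v_j$,

$$|P_TD|^2=\sum_j(Dq_j)^\top(2I-\Pi)Dq_j\ge\sum_j\big[2v_j^\top Dq_j-\tfrac12v_j^\top(I+\Pi)v_j\big].$$

The choice $v_j=2\lambda_j(I-UU^\top)Q(I+\Upsilon)^{-1}e_j$ makes the right side $\sum_jh_j\lambda_j^2$. Thus $\tau\ge\frac{\varepsilon s}2\sum_jh_jt_j^2$.

Since $t_j\le n^C$, we may raise each $h_j$ to at least $n^{-C'}$, changing this lower bound by at most $1/d$. The exponent $(n-r-k-1)/2$ can then be replaced by $n/2$ at a polynomial cost. The variables $(U^\top Q,\Lambda,a)$ range over a set of polynomial volume. Adding the two points $0$ and $M$ finishes the proof. ∎

## A.3 Proof of Lemma 4

**Part 1: localization.** Put $\bar\kappa=\sum_j\kappa(t_j)$, $x_j=h_jt_j^2/2$, and $x=\sum_jx_j\le C$. Hölder continuity gives $w=1-\varepsilon\bar\kappa+O(\varepsilon^{3/2})$, and so

$$L=\sum_j\operatorname{Re}\ell(t_j)-\tfrac\varepsilon2\operatorname{Re}(\bar\kappa^2)+O(\varepsilon^{3/2}).$$

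Expanding the last term of $\Psi$ and maximizing over $s$, we obtain

$$\Psi\le\sum_j\varphi(t_j,x_j)+\tfrac\varepsilon2\big[x^2-(\operatorname{Re}\bar\kappa)^2\big]+\tfrac\varepsilon2(\operatorname{Im}\bar\kappa)^2+O(\varepsilon^{3/2}),$$

where, for $0<x\le t^2/2$,

$$\varphi(t,x)=\operatorname{Re}\ell(t)+\frac12\log\frac x{t^2-x}-\frac x2,\qquad\partial_x\varphi=\frac{x^2-t^2x+t^2}{2x(t^2-x)}.$$

For $t\le2$, the function $\varphi$ increases to the value $0$ at $x=t^2/2=\operatorname{Re}\kappa(t)$. For $t>2$, the numerator of $\partial_x\varphi$ has roots $\kappa$ and $t^2-\kappa$. The maximum is then $\varphi(t,\kappa)=0$, and $\partial_x\varphi\le-(x-\kappa)^2/(2x^2)$ for $x\ge\kappa$.

In both cases $\varphi(t_j,x_j)\le-c\,(x_j-\operatorname{Re}\kappa(t_j))_+^3$. The bracket above is at most $C\sum_j(x_j-\operatorname{Re}\kappa(t_j))_+$. Hence

$$\Psi\le\tfrac12\sum_j\varphi(t_j,x_j)+\tfrac\varepsilon2(\operatorname{Im}\bar\kappa)^2+O(\varepsilon^{3/2}).$$

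The function $|\operatorname{Im}\kappa(t)|=\frac t2\sqrt{(4-t^2)_+}$ attains its maximum $1$ only at $t=\sqrt2$. For $t_j$ near $\sqrt2$ and $h_j<1-\gamma$, we have $\varphi\le-c_\gamma$. This proves the bound outside $\mathcal N_\gamma$.

**Part 2: the maximizer.** Fix a small $\gamma$. The function $\kappa$ continues analytically across $(-2,2)$. On $\mathcal N_\gamma$, the equation $w=1-\varepsilon\sum_j\kappa(t_jw)$ is therefore a contraction with an analytic solution. Replacing an admissible $w$ by this solution changes $\Psi$ by $O(n^{-0.01})$.

On $\mathcal N_\gamma$ we have $\partial_{h_j}\Psi\ge1-st_j^2/4>0$, so we take $h_j=1$. The optimal $s$ solves $s(1+\frac{\varepsilon s}2\sum_jt_j^2)=1$. After these substitutions, $\Psi/\varepsilon$ is analytic in $(t,\varepsilon)$ and equals $\frac12(\operatorname{Im}\bar\kappa)^2$ at $\varepsilon=0$. That function has a nondegenerate maximum at $t_j\equiv\sqrt2$. For small $\varepsilon$ the maximizer is thus unique, hence symmetric, with $t_j=t_*=\sqrt2+O(\varepsilon)$.

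**Part 3: the value.** Since $L$ is stationary in $w$, stationarity in $t$ reads $\operatorname{Re}\kappa=s^2t_*^2/2$, where $\kappa=\kappa(t_*w)$. It follows that $s=1-\operatorname{Re}\kappa/\alpha=\operatorname{Re}w$, and that

$$\Psi/r=-\log|G(t_*w)|+\alpha\log(s/|w|).$$

Write $G(t_*w)=\sqrt q\,e^{-i\psi}$, so that $t_*w=q^{-1/2}[(1+q)\cos\psi+i(1-q)\sin\psi]$. The equation $(\operatorname{Re}t_*w)^2=2\operatorname{Re}\kappa$ gives $\cos^2\psi=2q/(1+3q)$. Together with $\operatorname{Im}w=q\sin(2\psi)/\alpha$, this yields

$$\operatorname{Re}\kappa=\frac{(1+q)^2}{1+3q},\qquad\frac{|w|^2}{s^2}=\frac{1+3q^2}{2q(1+q)},\qquad\alpha s=\frac{4q^2(1+q)}{(1-q)(1+3q)}.$$

Since $\alpha=\alpha s+\operatorname{Re}\kappa$, we obtain (4). ∎

# B Proof of Lemma 5

Condition on $y$. Rotating $\mathbb R^d$ and rescaling $M$ do not change $N$. We may therefore assume that $y=\sqrt d\,e_1$ and, after discarding an event of probability $o(1)$, that $\big||M|-1\big|\le\sqrt\varepsilon$. The restriction of $\mathcal A$ to $M^\perp$ remains standard Gaussian.

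We first restrict $f(Y)=\frac12|\mathcal AY-y|^2$ to matrices with range in $U^\perp$, which we identify with $\mathbb S^{n-r}$. In this appendix, $T,\zeta,H,m$ and $p=n-2r$ refer to this restricted problem at rank $r$. We write $H^+$ for the unrestricted Hessian (2).

Drop the stars from $t_*,s_*,\tau_*$, and let $L_*$ be the corresponding value of $L$. Set $\lambda=\sqrt{\tau/r}$, so that $d\lambda^2=n(1+O(\varepsilon))$. Let $\delta=n^{-C_3}$, where $C_3$ is a large constant chosen last. Define

$$\Omega=\{Q\Lambda Q^\top:\ U^\top Q=0,\ |\Lambda-\lambda I|\le\delta\},$$

$$\mu=\operatorname{Vol}(\Omega)\,(2\pi sd)^{-m/2}e^{d(1-s)/2}s^d,\qquad\Delta=d^mt^{-pr}e^{nL_*-nr/2-n^{0.995}}.$$

By (3) and Lemma 4,

$$\log(\Delta\mu)=nr\Sigma(\alpha)-O(n^{0.995}).\tag{7}$$

For $Y\in\Omega$, write $u=Y/|Y|$, $T_0=T\cap u^\perp$, $v=\mathcal AY$, $g=v-y$, $\hat g=g/|g|$, and $a=|g|^2$. Primes refer to a second point $Y'$, and $\rho=|Q^\top Q'|^2/r$. Call a restricted critical point $Y\in\Omega$ *good* if

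(g1) $\mathcal E$ holds and $|\det H|\ge\Delta$;

(g2) $\|H^{-1}\|$ and $\|(H^+)^{-1}\|$ are at most $n^{C_1}$;

(g3) $|U^\top(\mathcal A^*\hat g)Q|\le\delta$.

Given the restricted problem, $\sqrt2\,U^\top(\mathcal A^*\hat g)Q$ is a standard Gaussian $r\times r$ matrix. Hence (g3) has a fixed probability $\pi_\delta\ge n^{-C}$. For $1\le b\le n^{0.35}$, let

$$Z_b=\sum_{Y\text{ good},\ |a-sd|\le b}\frac1{|\det H|}.$$

On $\mathcal E$, the third derivatives of $f$ in the chart are at most $n^C$ within distance $\lambda/2$. By (g2) and the quantitative inverse function theorem, good points are $n^{-C_2}$-separated, with $C_2$ independent of $C_3$. By (g2), (g3) and the same theorem, each lies within $n^{C_1+1}\delta$ of an unrestricted critical point. For large $C_3$ we conclude that

$$N\ge\Delta Z_b.\tag{8}$$

Let $B\in\mathbb S^{n-r}$ be the first row of the restricted map $\mathcal A$, and let $A$ consist of the other $d-1$ rows. Define

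$$\beta=\langle B,u\rangle,\qquad\vartheta=\frac{\sqrt d-\langle B,Y\rangle}{|Y|},\qquad\chi^2=\vartheta\beta,\qquad z=\frac\vartheta\chi P_{T_0}B,\qquad e=\frac{Au}{|Au|}.$$

Then $\zeta=0$ if and only if $|Au|=\chi$ and $P_{T_0}A^*e=z$. In that case $a=d-\sqrt d\langle B,Y\rangle$. The density of $\zeta$ at $0$ given $B$ is

$$\mathsf p(Y|B)=|Y|^{-m}f_{d-1}(\chi^2)(2\pi\chi^2)^{-(m-1)/2}e^{-|z|^2/2}.\tag{9}$$

Let $I_b(B)$ be its integral over those $Y\in\Omega$ with $|d-\sqrt d\langle B,Y\rangle-sd|\le b$. On this set, $\beta\asymp\sqrt n$, $\vartheta\asymp\sqrt n/\varepsilon$, and $\chi^2\asymp d$.

**Lemma 6.** $\mathbb EI_1\ge n^{-C}\mu$ and $\mathbb EI_b\le n^Ce^{Cb}\mu$. Moreover,

$$\pi_\delta I_b\ge\mathbb E[Z_b|B]\ge(1-o(1))\pi_\delta I_b-R_b,\qquad\text{where }R_b\ge0\text{ and }\mathbb ER_b\le e^{-n^{0.45}}\mu.$$

Call a pair of points *regular* if $\rho\le n^{-0.6}$ and $|Q^\top B^iQ'|\le n^{i/2-0.27}$ for $i=1,2$.

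**Lemma 7.** Pairs of distinct points contribute at most $n^Ce^{Cb}\mu^2$ to $\mathbb EZ_b^2$. Those that are not regular contribute at most $e^{-n^{0.38}}\mu^2$.

**Lemma 8.** If $\|B\|\le2\sqrt n$, regular pairs contribute at most $(1+o(1))(\pi_\delta I_b)^2$ to $\mathbb E[Z_b^2|B]$.

**Lemma 9.** For $b=n^{0.35}$, with high probability $\|B\|\le2\sqrt n$ and $I_b\ge e^{-b}\mu$.

Take $b=n^{0.35}$. The diagonal contributes at most $\mathbb EZ_b/\Delta\le e^{-\sqrt n}\mu^2$ to $\mathbb EZ_b^2$, by (7). Lemmas 6–9 and Markov's inequality show that, with high probability,

$$\mathbb E[Z_b|B]=(1+o(1))\pi_\delta I_b,\qquad\mathbb E[Z_b^2|B]\le(1+o(1))(\pi_\delta I_b)^2.$$

Chebyshev's inequality gives $Z_b\ge\frac12\pi_\delta e^{-b}\mu$ with high probability. Lemma 5 now follows from (7) and (8). ∎

## B.1 Proof of Lemma 6

The equation $\zeta=0$ says that $\langle g,v\rangle=0$ and $P_{T_0}\mathcal A^*g=0$. Given $v$, the latter vector is $N(0,aI)$. The former equation gives $|v|^2=d-a$ and $|P_{y^\perp}v|^2=a(d-a)/d$. The density of $(\zeta,a)$ at $(0,a)$ is therefore

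$$n^{O(1)}(2\pi a)^{-m/2}\exp\Big\{\frac d2-\frac{d-a}{2\tau}\Big\}\Big(\frac{a(d-a)}{d^2\tau}\Big)^{d/2}.$$

For $|a-sd|\le b$, this equals $n^{O(1)}e^{O(b)}\mu/\operatorname{Vol}(\Omega)$, which proves the bounds on $\mathbb EI_b$. By Lemma 1, it remains to examine (g1) and (g2), conditionally on such a $v$ and on $\zeta=0$.

**The event $\mathcal E$.** The conditioning prescribes the images of the orthonormal pair $M/|M|,u$, and their Gram matrix is $d(I+O(\sqrt\varepsilon))$. It also sets the $m-1$ coordinates $P_{T_0}\mathcal A^*\hat g$ to zero. Up to a rotation of $\mathbb R^d$, we can thus couple $\mathcal A$ with an unconditioned map so that their difference has norm $O(\sqrt n)$, except with probability $Ce^{-n}$. For large $C_0$, the event $\mathcal E$ then fails with probability at most $Ce^{-n}$.

**Condition (g2).** Condition further on the two unrestricted rows of $\mathcal A$ along $\operatorname{span}(y,v)$. They determine $B$, $\mathcal A^*g$ and (g3). We have $H[u,u]\asymp d$. The Schur complement of this entry is a fixed matrix plus $A_0^\top A_0$, where $A_0$ is a $(d-2)\times(m-1)$ standard Gaussian matrix.

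Condition also on $A_0/|A_0|$, whose smallest squared singular value exceeds $1/(4m)$ except with probability $e^{-cn}$. Each eigenvalue of the Schur complement then increases with $|A_0|^2$ at rate at least $1/(4m)$. The variable $|A_0|^2$ has density at most $1$. Hence some eigenvalue lies in $[-n^{-3},n^{-3}]$ with probability $O(1/n)$.

The same argument applies to $H^+$. Both Hessians have polynomially bounded norm on $\mathcal E$. For large $C_1$, the probability that $\mathcal E$ holds and (g2) fails is therefore $O(1/n)$, uniformly in the two rows.

**The determinant.** Given $v$ and $\zeta=0$, the normal part of $\mathcal A^*\hat g$ is standard Gaussian and independent of $P_{g^\perp}\mathcal A$. As in A.2, the rescaled Hessian $\hat K$ is a perturbation of $K$, now with $t_j=t+O(b/d)$. Let $\eta=n^{-0.02}$. Under (g2), each eigenvalue $x$ of $\hat K$ has $|x|\ge n^{-C}$, and so

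$$\log\frac{x^2+\eta^2}{x^2}\le C\log n\cdot\log\frac{x^2+4\eta^2}{x^2+\eta^2}.$$

Sum over the eigenvalues and apply Lemma 2 at $\eta$ and $2\eta$. In both cases $L=L_*+O(n^{-0.01})$, by Part 2 of A.3. Outside an event of probability $2e^{-\sqrt n}$, removing the regularization thus costs $O(n^{0.99}\log n)$, and (g2) implies $|\det H|\ge\Delta$.

Let $R_b$ be the contribution to $I_b$ of this exceptional event and of $\mathcal E^c$. Then $\mathbb ER_b\le3e^{-\sqrt n}\,\mathbb EI_b$, as required. ∎

## B.2 Proof of Lemma 7

For a Gaussian vector with covariance $\mathcal C$ and any linear functional $\mathcal X$, completing the square shows that the density at a point $x$ is at most

$$\det(2\pi\mathcal C)^{-1/2}\exp\{-|\mathcal X(x)-\mathbb E\mathcal X|+\tfrac12\operatorname{Var}\mathcal X\}.\tag{10}$$

Distinct good points have $1-\rho\ge n^{-C}$, with $C$ independent of $C_3$. Let $V=(v,v')$, $\mathbf g=(g,g')$, and $\omega=\langle\hat g,\hat g'\rangle$. Applying $\mathcal E$ on $\operatorname{span}(Y-M,Y'-M)$ gives

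$$|g-g'|^2\le(2+O(\sqrt\varepsilon))\,d\tau(1-\rho),\qquad1-\omega^2\ge1.9\,\tau(1-\rho).\tag{11}$$

We bound the density of $(\zeta,\zeta')$ at zero, restricted to those $V$ that satisfy (11) and $|a-sd|,|a'-sd|\le b$. Choose the columns of $Q,Q'$ so that $Q^\top Q'=\operatorname{diag}(c_j)$ with $c_j\ge0$. Put

$$\theta_j=\tau(1-\rho)\frac{c_j^2}{1-c_j^2}.$$

**Part 1: the covariance.** Let $P$ project onto $\{Y,Y'\}^\perp$. Given $V$, the covariance $\mathcal C$ of $(P_{T_0}\mathcal A^*\hat g,\,P_{T_0'}\mathcal A^*\hat g')$ is the quadratic form $|\hat g\otimes P\xi+\hat g'\otimes P\xi'|^2$. For $\xi\in T_0$,

$$|P\xi|\ge|P_{T^\perp}u'|\,|\xi|\ge\tfrac12(1-\rho)|\xi|.$$

Hence $\mathcal C\succeq n^{-C}I$. Deleting $P$ changes the form by bounded rank. The resulting form has eigenvalues $1\pm\omega c_j$, each with multiplicity $n-3r$, and $O(1)$ further eigenvalues. Therefore

$$\det\mathcal C\ge n^{-C}\prod_j(1-\omega^2c_j^2)^{n-3r}.\tag{12}$$

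**Part 2: the mean.** For $\xi\in T$ and $\xi'\in T'$, take $\mathcal X=\langle\xi,\mathcal A^*g\rangle+\langle\xi',\mathcal A^*g'\rangle$. When $\langle g,v\rangle=\langle g',v'\rangle=0$, this is a linear functional of the Gaussian vector in Part 1.

Let $\Gamma$ be the Gram matrix of $(Y,Y')$, and let $\phi_\Gamma$ be the density of $V$. Let $\Theta$ be the $2\times2$ matrix of inner products of $(Y,Y')$ with $(\xi,\xi')$, and put $\mathcal Q=|g\otimes\xi+g'\otimes\xi'|^2$. Given $V$,

$$\mathbb E\mathcal X=\operatorname{tr}(\mathbf g^\top V\Gamma^{-1}\Theta),\qquad\operatorname{Var}\mathcal X=\mathcal Q-|\mathbf g\Theta^\top\Gamma^{-1/2}|^2.$$

It follows that

$$\phi_\Gamma(V)\,e^{-\mathbb E\mathcal X+\operatorname{Var}\mathcal X/2}=e^{\mathcal Q/2}\phi_\Gamma(V+\mathbf g\Theta^\top)=e^{\mathcal Q/2}\,|\det(I+\Theta)|^{-d}\,\tilde\phi(V),\tag{13}$$

where $\tilde\phi$ is a Gaussian probability density.

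We will have $0\preceq\Theta\preceq\tau I$ up to negligible errors. Under $\tilde\phi$, rows $2,\dots,d$ of $V$ are then i.i.d., independent of the first row, with covariance at least $n^{-C}I$. Given the first row, $\langle g,v\rangle$ and $\langle g',v'\rangle$ are shifts of the squared column norms of the other rows. Their joint density is therefore at most $n^C$.

**Part 3: the test directions.** We compute with $\Lambda=\Lambda'=\lambda I$. The directions below have norm at most $n^C$, so for large $C_3$ this changes the exponents by $o(1)$. Let $\xi=\lambda\sum_j\xi_j$, where

$$\xi_j=\frac{q_jq_j^\top-\frac{c_j}2(q_jq_j'^\top+q_j'q_j^\top)}{1-c_j^2}\quad\text{if }\theta_j\le1,\qquad\xi_j=\tfrac12q_jq_j^\top\quad\text{if }\theta_j>1.$$

Define $\xi'$ symmetrically. In the first case, $|\xi_j+\xi_j'|^2=2$ and $|\xi_j-\xi_j'|^2=2/(1-c_j^2)$. In the second case, both quantities are at most $1$. Let $l$ be the number of indices in the second case.

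We have $4\mathcal Q=|\xi+\xi'|^2|g+g'|^2+|\xi-\xi'|^2|g-g'|^2$. By (11),

$$\frac{\mathcal Q}2\le sd\Big(\tau-\frac{l\lambda^2}2\Big)+(1+O(\sqrt\varepsilon))\frac{d\lambda^2}2\sum_{\theta_j\le1}\theta_j+O(b).$$

The matrix $\Theta$ is symmetric. Its eigenvalues lie in $[0,\tau]$ and sum to $2\tau-l\lambda^2$. Hence $\log\det(I+\Theta)\ge2\log(1+\tau)-l\lambda^2$. Using $s\tau=1-s$ and $d\lambda^2=n(1+O(\varepsilon))$, we obtain

$$e^{\mathcal Q/2}\det(I+\Theta)^{-d}\le e^{d(1-s)}s^{2d}\exp\Big\{0.51\,n\sum_j\min(\theta_j,1)+O(b)\Big\}.\tag{14}$$

For two uniformly random subspaces, the cosines $(c_j)$ have density at most $n^C\prod_j(1-c_j^2)^{(n-3r-1)/2}$. By (11),

$$\log\frac{1-\omega^2c_j^2}{1-c_j^2}\ge\log(1+1.9\,\theta_j)\ge1.064\min(\theta_j,1).$$

Combine this with (10) and (12)–(14). The contribution of pairs to $\mathbb EZ_b^2$ has density in $(c_j)$ at most

$$n^Ce^{Cb}\mu^2\exp\Big\{-0.02\,n\sum_j\min(\theta_j,1)\Big\}\prod_j(1-c_j^2)^{-1/2}.$$

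The last product is integrable, which proves the first claim. Jensen's inequality gives $\sum_j\theta_j\ge\tau\rho$. Pairs with $\rho>n^{-0.6}$ therefore contribute at most $e^{-n^{0.39}}\mu^2$.

**Part 4: the remaining irregular pairs.** Let $\rho\le n^{-0.6}$. Given $V$ and $\zeta=\zeta'=0$, the restricted map $\mathcal A$ is a standard Gaussian conditioned on

$$\mathcal L\mathcal A:=(\mathcal Au,\ \mathcal Au',\ P_{T_0}\mathcal A^*\hat g,\ P_{T_0'}\mathcal A^*\hat g')=\mathbf b,\qquad|\mathbf b|\le C\sqrt d.$$

A rotation of the form $I+O(n^{-0.3})$ takes $Q'$ to some $Q''\perp Q$. Transporting $u'$ and $T_0'$ by it gives a constraint map $\mathcal L_0$ with $\|\mathcal L-\mathcal L_0\|\le Cn^{-0.3}$. By (11), $\mathcal L_0\mathcal L_0^*\succeq(1-|\omega|)I\succeq c\varepsilon I$.

The law conditioned on $\mathcal L_0\mathcal A=\mathbf b$ is invariant under conjugation by $I-2QQ^\top$. Under this law $Q^\top B^iQ''$ therefore has mean zero. Moreover, $B$ is Gaussian with covariance at most $I$ and mean of norm $O(\sqrt d)$. By the Gaussian and Hanson–Wright tail bounds, except with probability $e^{-n^{0.45}}$,

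$$\|B\|\le C\sqrt d\qquad\text{and}\qquad|Q^\top B^iQ''|\le\tfrac12n^{i/2-0.27}\quad(i=1,2).$$

Realize both conditioned laws from one standard Gaussian $\mathcal G$, as $\mathcal G-\mathcal L^*(\mathcal L\mathcal L^*)^{-1}(\mathcal L\mathcal G-\mathbf b)$ and its analogue for $\mathcal L_0$. Both constraint maps have $O(d)$ rows. Except with probability $e^{-n}$, the two realizations thus differ by at most $Cn^{-0.3}\sqrt d/\varepsilon^2\le n^{0.21}$.

Hence the pair is irregular with conditional probability at most $2e^{-n^{0.45}}$. Together with the first claim, this completes the proof. ∎

## B.3 Proof of Lemma 8

Fix $B$ and a regular pair, and write $\Pi=QQ^\top$. Expand $P_{T_0}B=\Pi B+B\Pi-\Pi B\Pi-\beta u$. Every term of the following inner products contains two factors of the form $Q^\top B^iQ'$ or its transpose, with $0\le i\le2$. Therefore

$$|\langle z,z'\rangle|\le Cn^{0.46}/\varepsilon=o(\sqrt d),\qquad|\langle z,u'\rangle|+|\langle z',u\rangle|\le Cn^{-0.04}/\sqrt\varepsilon=o(1).$$

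Let $x=\langle e,e'\rangle$. On $\mathcal E$ we have $|x|<1$, so Lemma 1 applies to $A$. Since $\langle u,u'\rangle=O(\rho)$, the density of $(|Au|,|Au'|,x)$ at $(\chi,\chi',x)$ is $\exp\{O(d\rho^2+d\rho|x|)\}$ times its value for independent $Au,Au'$. In the independent case, $x$ is independent of the two norms and has density proportional to $(1-x^2)^{(d-4)/2}$.

Given $Au$ and $Au'$, apply (10) to $(P_{T_0}A^*e,\,P_{T_0'}A^*e')$ at the point $(z,z')$, with $\mathcal X=\langle z,A^*e\rangle+\langle z',A^*e'\rangle$. We have

$$\operatorname{Var}\mathcal X\le|z|^2+|z'|^2+2x\langle z,z'\rangle,\qquad|\mathbb E\mathcal X|\le C\sqrt d\,(|x|+\rho)\big(|\langle z,u'\rangle|+|\langle z',u\rangle|\big).$$

The covariance is that of Part 1 of B.2, with $x$ in place of $\omega$. Deleting $P$ now changes it by a matrix of rank at most $4$ and norm $O(\rho)$. Also $|P_{T_0}P_{T_0'}|^2=O(n^{0.4})$. The inequality $1-x^2c^2\ge(1-x^2)^{c^2}$, valid for $0\le c\le1$, then gives

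$$\det\mathcal C\ge(1-o(1))(1-x^2)^{Cn^{0.4}}.$$

Consequently, the conditional density of $(\zeta,\zeta')$ at zero, divided by $\mathsf p(Y|B)\,\mathsf p(Y'|B)$, is at most

$$(1+o(1))\,\mathbb E\big[(1-x^2)^{-Cn^{0.4}}e^{o(\sqrt d)|x|}\big]=1+o(1),$$

where $x$ has its law from the independent case.

Finally, the two Gaussian matrices in (g3) have cross-covariance $O(\sqrt\rho)$. Both conditions therefore hold with probability at most $(1+o(1))\pi_\delta^2$. Integrating over regular pairs proves the lemma. ∎

## B.4 Proof of Lemma 9

By Lemmas 6 and 7 and by (7), $\mathbb EZ_1\ge n^{-C}\mu$ and $\mathbb EZ_1^2\le n^C\mu^2$. The Paley–Zygmund inequality for $\mathbb E[Z_1|B]$ gives

$$\mathbb P(I_1\ge n^{-C}\mu)\ge n^{-C}.$$

The matrix $B$ is GOE with off-diagonal variance $1/2$. By eigenvalue rigidity (Erdős et al., 2012, Theorem 2.2), its ordered eigenvalues lie within $n^{-0.16}$ of their semicircle quantiles, except with probability smaller than every power of $n$. Call such a matrix *rigid*. Rigid matrices have norm at most $2\sqrt n$, and some rigid $B_0$ satisfies $I_1(B_0)\ge n^{-C}\mu$.

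The function $I_b$ is invariant under orthogonal conjugation. For any rigid $B$, we may therefore assume that $\|B-B_0\|\le2n^{-0.16}$. Passing from $B_0$ to $B$ changes $\beta$ and $P_{T_0}B$ by $O(n^{-0.16})$. It thus changes $\sqrt d\langle B,Y\rangle$ by $O(n^{0.34})$, and the logarithm of (9) by $O(n^{0.34}/\varepsilon)$. Both changes are $o(b)$, so $I_b(B)\ge e^{-o(b)}I_1(B_0)\ge e^{-b}\mu$. ∎

# C Proof of Theorem 2

Take $\gamma'$ small in terms of $\gamma$, and then $\alpha_1$ large. The proof of Lemma 3 applies to any subset of the parameters. By Lemma 4 and Markov's inequality, with high probability at most $\exp\{\frac{n\varepsilon}2(r^2-c_{\gamma'})+n^{0.996}\}$ orbits have parameters outside $\mathcal N_{\gamma'}$. By Theorem 1, this is a fraction at most $e^{-cn\varepsilon}$ of $N$.

On $\mathcal N_{\gamma'}$ we have $|U^\top Q|^2=\operatorname{tr}(I-\Upsilon)\le2\sum_j(1-h_j)\le2r\gamma'$. This proves (p2) and gives $\nu=(1+O(\sqrt{\gamma'}))|M|$. Property (p1) then follows from (6).

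At a stationary point of rank $r$, the matrices $\nabla^2F$ and $H$ have the same number of negative eigenvalues. On $\mathcal E$ and $\mathcal N_{\gamma'}$, the matrix $H/d$ equals $I+J\otimes I_r/\sqrt2$, up to bounded rank, a congruence, and an error of norm $O(\gamma'+\sqrt\varepsilon)$. Moreover,

$$\sigma_{sc}([-2,-\sqrt2])=\frac14-\frac1{2\pi}.$$

A fixed deviation of the spectral distribution of $J$ from $\sigma_{sc}$ has probability at most $e^{-cn^2}$ (Ben Arous and Guionnet, 1997). By Cauchy–Schwarz and Lemma 2, the expected number of orbits in $\mathcal N_{\gamma'}$ that violate (p3) on $\mathcal E$ tends to zero. ∎
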